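\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\half}{\tfrac12}
\newcommand{\partitle}[1]{\medskip\noindent\textbf{#1.}\ }

\title{Exact Worst-Case Convergence Bounds\\
for One-Dimensional Langevin Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real-valued Langevin diffusions, not necessarily symmetric,
whose drift towards the origin is at least a prescribed confining
function of the distance to the origin. For starting points outside an
interval, which we identify exactly, the worst possible total variation
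distance to stationarity at time $t$ equals the tail probability of a
single hitting time. Inside the interval this equality fails. It still
holds asymptotically for every non-zero starting point, provided that
the killed comparison process has an isolated lowest eigenvalue.
\end{abstract}

\partitle{Keywords} Langevin diffusion; worst-case bounds; hitting
times; distributional coupling; unimodality.

\section{Introduction}

A lower bound on the inward drift of a Markov process is often the only
information available about how quickly it converges. For
stochastically ordered processes on a half-line, and processes
dominated by them, Lund, Meyn and Tweedie (1996) turned such
information into computable bounds, using exponential moments of the
hitting time of $0$. Their method was extended by Roberts and Tweedie
(2000), Sarantsev (2016) and Gaudio et al.\ (2018). It often gives the
best exponential rate, though not the best bound at a given time. The
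reflection coupling bounds of Eberle (2016) need no ordering, but they
require a condition on the drift at pairs of points.

The starting point of this paper is the work of Roberts and Rosenthal
(2016). They considered the Langevin diffusion for a symmetric $C^1$
density $\mu$ on $\R$ with $-(\log\mu)'\ge0$ on $[0,1]$ and
$-(\log\mu)'\ge b>0$ on $[1,\infty)$. (We write $\mu$ for the target,
since the number $\pi$ will be needed.) Their main result bounds the
distance to stationarity at time $t$, from a state $y\ge1$, by
\begin{equation}\label{RR}
s^{-t}\int B\big(\max(y,|z|)\big)\,\mu(z)\,dz ,
\end{equation}
where $s>1$ is suitably small, and $B(x)$ is an explicit upper bound on
the generating function, at $s$, of the hitting time of $0$ from $x$.

Here we ask for the \emph{best} bound that follows from a drift
assumption. We drop symmetry, and allow any locally bounded lower
envelope for the inward drift which makes the reflected diffusion with
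exactly that drift positive recurrent. Let $S(t,x)$ be the probability
that this reflected diffusion, started at $x$, has not reached $0$ by
time $t$. Our main result (Theorem~\ref{worst}) is that
\[
\sup_\mu\|\Law_y(X_t)-\mu\|=S(t,|y|)
\qquad\text{if and only if}\qquad |y|\ge r(t).
\]
Here $r(t)$ is the point where the time-$t$ density of the reflected
diffusion, started at $0$, crosses its stationary density. It increases
to a limit $y_*$, which is finite whenever the reflected diffusion has
a spectral gap. So for $|y|\ge y_*$ the worst case is known exactly at
all times, and the integral over the target in \eqref{RR} is not needed.
For smaller non-zero $|y|$, we show that the formula is asymptotically
correct as $t\to\infty$, if the diffusion killed at $0$ has an isolated
lowest eigenvalue (Theorem~\ref{near}).

Under the assumptions of Roberts and Rosenthal, we compute $S$ and $y_*$
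explicitly. For fixed $y\ge1$, with or without symmetry, the worst case
is of order $t^{-3/2}e^{-b^2t/8}$ if $b<\pi/2$, and of order
$t^{-1/2}e^{-b^2t/8}$ if $b=\pi/2$. If $b>\pi/2$ it is of order
$e^{-k^2t/2}$, where $k\in(\pi/4,\pi/2)$ solves $2k=b\sin2k$. In their
example $b=y=2$, the time needed to come within $0.01$ of stationarity
drops from $20$ to just under $11$, which is optimal for the class.
Using the full drift of the target $e^{-x^2}$, it drops to $5.42$.

As in Lund et al.\ (1996), we dominate the process by a reflected one.
We then match visits to $0$ in distribution only, in the spirit of the
distributional couplings in Thorisson (2000). The key step is to let
the stationary copy wait for an independent random time, after which it
can be made to visit $0$ at a time with exactly the required law. This
uses a decomposition of hitting times of the kind found for Markov
chains by Brown (1990, 1999); see also Fill and Lyzinski (2014).
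Worst-case diffusions were used for a different problem, that of
bounding densities, by Ba\~nos and Kr\"uhner (2014).

\section{Assumptions and Hitting Times}

Throughout, we fix an \emph{envelope} $g$ such that:

\begin{itemize}
\item[\bf(B1)] $g:[0,\infty)\to\R$ is measurable and locally bounded,
and $\int_0^\infty e^{-G(x)}dx<\infty$, where $G(x)=\int_0^xg$.
\end{itemize}

\noindent We consider all target densities $\mu$ on $\R$ such that:

\begin{itemize}
\item[\bf(B2)] $\mu>0$, $\log\mu$ is locally Lipschitz, and
$-\sgn(x)(\log\mu)'(x)\ge g(|x|)$ for almost every $x$.
\end{itemize}

\noindent The envelope may take negative values, so multimodal targets
are allowed. The targets of Roberts and Rosenthal (2016) are the
symmetric $C^1$ densities satisfying (B2) for the \emph{step envelope}
$g_b=b\,\mathbf 1_{[1,\infty)}$.

The Langevin diffusion for $\mu$ solves
$dX_t=\half(\log\mu)'(X_t)\,dt+dB_t$. We write $\Law_y(X_t)$ for its law
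at time $t$ when $X_0=y$, and
$\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

Let $\{Z_t\}$ be the diffusion on $[0,\infty)$ with unit variance, drift
$-g/2$ and reflection at $0$. Equivalently, it is the absolute value of
the Langevin diffusion for the density proportional to $e^{-G(|x|)}$. Its
stationary density is $\rho\propto e^{-G}$. Let $\tau_z$ be the first
time that $Z$ hits $z$, and put
\[
H=\tau_0,\qquad S(t,x)=\P_x(H>t),\qquad S_\rho(t)=\P_\rho(H>t).
\]

We use the following standard facts (It\^o and McKean, 1965, Chapter~4;
Borodin and Salminen, 2002, Chapter~II). Both diffusions are recurrent,
reversible and strong Markov. Each has a transition density with
respect to its stationary law, which is symmetric, jointly continuous
for $t>0$, and satisfies the Chapman--Kolmogorov equations. We call
these densities $h^\mu_t$ for $X$ and $h_t$ for $Z$. For bounded
continuous $f$, the function $\E_xf(Z_t)$ is jointly continuous in
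$t,x\ge0$. Finally, $H$ has no atoms when $Z_0>0$, and for $t>0$ the
function $S(t,\cdot)$ is continuous and non-decreasing, with $S(t,0)=0$.

Everything will depend on the shape of the function
\[
F(t,x)=h_t(0,x).
\]

\begin{lemma}\label{shape}
Assume (B1).
\begin{itemize}
\item[(a)] For $t>0$, the function $F(t,\cdot)$ is non-increasing, and
\[
r(t):=\min\{x\ge0:F(t,x)\le1\}
\]
is finite and positive.
\item[(b)] If $x\ge r(t)$, then $F(\cdot,x)$ is non-decreasing on
$(0,t]$, and $F(0+,x)=0$. In particular, $r$ is non-decreasing.
\item[(c)] For all $x\ge0$ and $u>0$,
\[
\P_x(H\le u)=\E_\rho[F(u-H,x);\,H<u].
\]
\item[(d)] The limit $\gamma=-\lim_{t\to\infty}t^{-1}\log(F(t,0)-1)$
exists in $[0,\infty)$, and is at least the spectral gap of $Z$. The
number $y_*:=\lim_{t\to\infty}r(t)$ is finite if and only if $\gamma>0$.
In that case, $y_*$ is the first zero of the solution of
\begin{equation}\label{ode}
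\half\phi''-\half g\phi'=-\gamma\phi,\qquad\phi(0)=1,\quad\phi'(0)=0.
\end{equation}
\end{itemize}
\end{lemma}

We postpone the proof to Section~\ref{sec-proof}. The lemma implies
that, up to time $t$, a hitting time from beyond $r(t)$ is a delayed
hitting time from stationarity.

\begin{proposition}\label{delay}
Assume (B1), and let $t>0$ and $x\ge r(t)$. Let $H_\rho$ have the law of
$H$ under $\P_\rho$. Then there is a random variable $T\in(0,\infty]$,
independent of $H_\rho$, such that
\[
\P(T+H_\rho\le u)=\P_x(H\le u),\qquad0\le u\le t.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{shape}(a,b), we may choose $T$ with $\P(T\le v)=F(v,x)$ for
$0<v\le t$, and $\P(T=\infty)=1-F(t,x)$. Conditioning on $H_\rho$, the
claim becomes Lemma~\ref{shape}(c).
\end{proof}

\partitle{Numerical Example}
Let $g(x)=2x$, which corresponds to the target $e^{-x^2}$. Then $Z$ is a
reflected Ornstein--Uhlenbeck process, and
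\[
F(t,x)=\frac{\exp\big(-x^2/(e^{2t}-1)\big)}{\sqrt{1-e^{-2t}}},\qquad
S(t,x)=\operatorname{erf}\Big(\frac{x}{\sqrt{e^{2t}-1}}\Big).
\]
Hence $\gamma=2$, $\phi(x)=1-2x^2$, and $y_*=1/\sqrt2$.

\section{Convergence Bounds: Fixed Target}

Given a target $\mu$, define measures on $\R$ by
\[
m_{x,t}=\int_{[0,t]}\Law_0(X_{t-u})\,\P_x(H\in du),\qquad
m_{\rho,t}=\int_{[0,t]}\Law_0(X_{t-u})\,\P_\rho(H\in du).
\]
Their masses are $1-S(t,x)$ and $1-S_\rho(t)$. Note that $H$ here is the
hitting time for $Z$, so its law does not depend on $\mu$.

\begin{lemma}\label{dom}
Assume (B1) and (B2). If $|X_0|\le Z_0$, then $X$ and $Z$ can be
constructed together so that $|X_t|\le Z_t$ for all $t$. Furthermore,
for $t\ge0$,
\begin{equation}\label{minor}
m_{x,t}\le\Law_y(X_t)\quad\text{whenever }|y|\le x,
\qquad\text{and}\qquad m_{\rho,t}\le\mu.
\end{equation}
\end{lemma}

\begin{proof}
We use the usual comparison argument, in natural scale. Let
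$q(x)=\int_0^xe^{G}$. By (B1) and the Cauchy--Schwarz inequality, $q$ maps
$[0,\infty)$ onto itself. The functions $q'$ and $\sigma=q'\circ q^{-1}$
are locally Lipschitz. Let $W_t=\int_0^t\sgn(X_u)\,dB_u$, which is a
Brownian motion, and let $U=q(|X|)$. The It\^o--Tanaka formula gives
\[
dU_t=\sigma(U_t)\,dW_t+\half\sigma(U_t)
\big[\sgn(X_t)(\log\mu)'(X_t)+g(|X_t|)\big]dt+d\ell_t ,
\]
where $\ell$ increases only when $U=0$. By (B2), the $dt$ term is
non-positive.

Let $V$ be the strong solution of $dV_t=\sigma(V_t)\,dW_t+dL_t$, with
$V_0=q(Z_0)$, where the non-decreasing process $L$ reflects $V$ at $0$.
It is a time-changed reflected Brownian motion, so it does not explode,
and $Z=q^{-1}(V)$ has the required law. On $\{U>V\}$ we have $d\ell=0$.
Therefore $Y=(U-V)^+$ satisfies
\[
d(Y_t^2)\le2Y_t\big(\sigma(U_t)-\sigma(V_t)\big)dW_t
+\mathbf 1_{\{U_t>V_t\}}\big(\sigma(U_t)-\sigma(V_t)\big)^2dt .
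\]
Localisation and Gronwall's lemma give $Y\equiv0$, that is, $|X|\le Z$.

In particular $X_H=0$. Now $H$ is a stopping time for a filtration in
which $B$ is a Brownian motion, so the strong Markov property gives
\[
\P(X_t\in A)\ge\P(X_t\in A,\,H\le t)
=\int_{[0,t]}\P_0(X_{t-u}\in A)\,\P(H\in du).
\]
Taking $(X_0,Z_0)=(y,x)$ proves the first inequality in \eqref{minor}.

For the second, (B2) shows that $(\mu(x)+\mu(-x))/\rho(x)$ is
non-increasing on $[0,\infty)$. So if $X_0\sim\mu$, then $|X_0|$ is
stochastically smaller than $\rho$. We may thus take $X_0\sim\mu$ and
$Z_0\sim\rho$ with $|X_0|\le Z_0$, and then $\P(X_t\in A)=\mu(A)$.
\end{proof}

\begin{theorem}\label{upper}
Assume (B1) and (B2). Then for all $y\in\R$ and $t>0$,
\[
\|\Law_y(X_t)-\mu\|\ \le\ S\big(t,\max(|y|,r(t))\big).
\]
In particular, if $|y|\ge y_*$, then $\|\Law_y(X_t)-\mu\|\le S(t,|y|)$ for
all $t>0$.
\end{theorem}

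\begin{proof}
Let $x=\max(|y|,r(t))$, and take $T$ from Proposition~\ref{delay}. On
$[0,t]$, the law $\P_x(H\in\cdot)$ is the convolution of the laws of $T$
and $H_\rho$. Hence, by \eqref{minor},
\[
m_{x,t}=\int_{(0,t]}m_{\rho,t-v}\,\P(T\in dv)\le\mu .
\]
Also $m_{x,t}\le\Law_y(X_t)$. Two probability measures which both
dominate a measure of mass $1-S(t,x)$ are within $S(t,x)$ of each other.
\end{proof}

\partitle{Remark}
The first inequality in \eqref{minor} already gives
$\|\Law_y(X_t)-\Law_z(X_t)\|\le S(t,\max(|y|,|z|))$. Integrating over
$z\sim\mu$ and applying Markov's inequality gives a bound of the form
\eqref{RR}, with no use of symmetry. The delay $T$ is what removes the
contribution of the states $|z|>|y|$.

\partitle{Remark}
Any positive symmetric density $\mu$ with $\log\mu$ locally Lipschitz
satisfies (B1) and (B2) with its own envelope $g=-(\log\mu)'$. By
symmetry, $\P_y(X_t>0)=\half+\half S(t,y)$ for $y>0$. So for every such
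target,
\begin{equation}\label{two}
\half S(t,|y|)\le\|\Law_y(X_t)-\mu\|\le S(t,|y|),\qquad|y|\ge r(t).
\end{equation}

\section{Convergence Bounds: Worst Case}

We now show that Theorem~\ref{upper} cannot be improved when
$|y|\ge r(t)$, and that the threshold $r(t)$ cannot be lowered. Let
\[
D(t,y)=\sup\big\{\|\Law_y(X_t)-\mu\|:\ \mu\text{ satisfies (B2)}\big\}.
\]

\begin{theorem}\label{worst}
Assume (B1), and let $t>0$ and $y\in\R$.
\begin{itemize}
\item[(a)] If $|y|\ge r(t)$, then $D(t,y)=S(t,|y|)$.
\item[(b)] If $|y|<r(t)$, then $S(t,|y|)<D(t,y)\le S(t,r(t))$.
\item[(c)] The supremum over symmetric targets alone is at least
$S(t,|y|)$, and so equals it when $|y|\ge r(t)$. For $g=g_b$, the same is
true of the supremum over symmetric $C^1$ targets.
\end{itemize}
Consequently, $D(t,y)=S(t,|y|)$ for all $t>0$ if and only if
$|y|\ge y_*$.
\end{theorem}

\begin{proof}
Since (B2) is invariant under reflection, we may take $y\ge0$. The upper
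bounds are Theorem~\ref{upper}.

We first prove (c), which also gives (a). The case $y=0$ is trivial, so
let $0<\epsilon<y$. Let $\chi$ be smooth and non-increasing on
$[0,\infty)$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. The symmetric
densities
\[
\mu_n(x)\propto\exp\big(-G(|x|)+n\chi(|x|/\epsilon)\big)
\]
satisfy (B2), and $\mu_n(\epsilon,\infty)\to0$ as $n\to\infty$. Above
$\epsilon$, their Langevin diffusions have the same drift as $Z$, so
$\P_y(X_t>\epsilon)\ge\P_y(\tau_\epsilon>t)$. The supremum is therefore at
least $\P_y(\tau_\epsilon>t)$, which increases to $S(t,y)$ as
$\epsilon\downarrow0$.

If $g=g_b$, apply this construction to continuous envelopes $g^{(j)}$,
$j\ge2$, with $g_b\le g^{(j)}\le b$ and $g^{(j)}=0$ on $[0,1-1/j]$. The
resulting targets are $C^1$, and satisfy (B2) for $g_b$. The functions
$g^{(j)}$ converge boundedly to $g_b$, so by Girsanov's theorem the
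corresponding tail probabilities converge to $S(t,y)$. This proves (c).

For the strict inequality in (b), we use the asymmetric targets
\[
\mu_n(x)\propto\exp\big(-G(|x|)-n\min(x^+,\epsilon)\big),
\]
which also satisfy (B2). Let $A=(-\eta,\infty)$ with $\eta>0$. Then
$\mu_n(A)\to\rho[0,\eta]$. Construct $X$ and $Z$ as in Lemma~\ref{dom},
with $X_0=Z_0=y$. If $Z_t<\eta$, then $X_t\in A$. If $y>\epsilon$, then $U$
and $V$ solve the same equation until time $\tau_\epsilon$, so $X_t\in A$
also on the event $\{\tau_\epsilon>t\}$, which is disjoint from
$\{H\le t\}$. Letting $n\to\infty$ and then $\epsilon\downarrow0$,
\begin{equation}\label{excess}
D(t,y)\ge S(t,y)+\P_y(H\le t,\,Z_t<\eta)-\rho[0,\eta].
\end{equation}
This holds for $y=0$ too, since $S(t,0)=0$.

Let $s=t/2$. We count only visits to $0$ during $[s,t]$, then reverse
time, and then apply the strong Markov property:
\begin{align*}
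\P_y(H\le t,\,Z_t<\eta)
&\ge\E_\rho[h_s(y,Z_0);\,H\le s,\,Z_s<\eta]\\
&=\E_\rho[h_s(y,Z_s);\,H\le s,\,Z_0<\eta]\\
&=\int_0^\eta\E_z[F(t-H,y);\,H\le s]\,\rho(z)\,dz .
\end{align*}
As $z\downarrow0$, we have $H\to0$ in probability under $\P_z$, so the
last expectation tends to $F(t,y)$. If $y<r(t)$, this limit exceeds $1$.
For small $\eta$, \eqref{excess} then gives $D(t,y)>S(t,y)$.

The final assertion follows since $r(t)$ increases to $y_*$.
\end{proof}

\partitle{Numerical Example}
Over all targets satisfying (B2) with $g(x)=2x$, we obtain
\[
D(t,y)=\operatorname{erf}\Big(\frac{|y|}{\sqrt{e^{2t}-1}}\Big),
\qquad t>0,\quad|y|\ge1/\sqrt2 .
\]
For $y=2$, this is below $0.01$ once $t\ge5.42$. For the target $e^{-x^2}$
itself, \eqref{two} shows that the distance still exceeds $0.01$ at time
$4.72$.

\section{Convergence Bounds: Starting Near the Origin}

When $|y|<r(t)$, the worst case is strictly larger than $S(t,|y|)$. We
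now show that the excess is asymptotically negligible, provided that:

\begin{itemize}
\item[\bf(B3)] The bottom $\lambda$ of the $L^2(\rho)$ spectrum of the
negative generator of $Z$, killed at $0$, is an isolated point of that
spectrum.
\end{itemize}

\noindent To check this condition, suppose that $g\ge2a>0$ near infinity.
For smooth $f$ with compact support in that region, integration by parts
gives $2a\,\rho(f^2)\le2\rho(ff')$, and so $\rho(f'^2)\ge a^2\rho(f^2)$. The
essential spectrum therefore lies in $[a^2/2,\infty)$. Thus (B3) holds if
there is an eigenvalue below $a^2/2$. It also holds whenever
$g(x)\to\infty$, as for the envelope of $e^{-|x|^\beta}$ with $\beta>1$.

\begin{theorem}\label{near}
Assume (B1) and (B3). Then for every $y\in\R$, as $t\to\infty$,
\[
D(t,y)=S(t,|y|)+O(t^{-1/2}e^{-\lambda t}).
\]
If $y\ne0$, then $D(t,y)\sim S(t,|y|)\sim c_ye^{-\lambda t}$ for some
$c_y>0$.
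\end{theorem}

\begin{proof}
Fix $y\ge0$. By (B3) and irreducibility, $\lambda$ is a simple eigenvalue
with a positive eigenfunction. Since that eigenfunction vanishes at $0$,
it is not constant, so $\lambda>0$.

Let $K_t$ be the killed semigroup, and $h^0_t\le h_t$ its density. Then
$S_\rho(t)=\langle1,K_t1\rangle_\rho$, and
$S(t,y)=\langle h_1^0(y,\cdot),K_{t-1}1\rangle_\rho$ for $t\ge1$. By the
spectral theorem, there is $\delta>0$ such that, for $\bullet=y$ and for
$\bullet=\rho$,
\begin{equation}\label{expand}
\P_\bullet(H\in du)=\lambda c_\bullet e^{-\lambda u}du+\theta_\bullet(du),
\qquad\int e^{(\lambda+\delta)u}\,|\theta_\bullet|(du)<\infty .
\end{equation}
Here $c_\rho>0$, $c_0=0$, and $c_y>0$ for $y>0$. Also,
\[
\operatorname{Var}_\rho(f)\le\rho\big((f-f(0))^2\big)
\le\rho(f'^2)/(2\lambda),
\]
so $Z$ has a spectral gap, and $y_*<\infty$ by Lemma~\ref{shape}(d).

Now fix a target $\mu$ satisfying (B2) and a Borel set $A$, and put
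\[
\psi(t)=\P_0(X_t\in A)-\mu(A),\qquad\Psi(t)=e^{\lambda t}\psi(t),\qquad
I(t)=\lambda\int_0^t\Psi(u)\,du .
\]
Below, the constants $C$ and those implied by $O(\cdot)$ do not depend on
$\mu$, $A$ or $t$. Theorem~\ref{upper} gives $|\psi(t)|\le S(t,y_*)$, so
$|\Psi|\le C$.

We claim that $|\Psi'(t)|\le C/t$ for $t\ge2$. Let $P_t$ be the semigroup
of $X$. If $f$ is bounded with compact support, then by
Theorem~\ref{upper},
$e^{\lambda t}\big(\langle f,P_tf\rangle_\mu-\mu(f)^2\big)$ is bounded in
$t$. So the spectral measure of $f-\mu(f)$ is carried by
$[\lambda,\infty)$, and by density $X$ has spectral gap at least $\lambda$.
Next, apply $m_{\rho,2}\le\mu$ to intervals shrinking to $0$. Fatou's
lemma, and the fact that $h_t^\mu(0,0)$ is non-increasing in $t$, give
\[
1\ge\E_\rho[h^\mu_{2-H}(0,0);\,H<2]\ge h_2^\mu(0,0)\,\P_\rho(H<2).
\]
Thus $\|h_1^\mu(0,\cdot)\|^2_{L^2(\mu)}=h_2^\mu(0,0)\le C$. Since
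$\psi(t)=\langle h_1^\mu(0,\cdot),P_{t-1}(\mathbf 1_A-\mu(A))\rangle_\mu$,
it follows that
\[
\Psi(t)=\int_{[\lambda,\infty)}e^{-(\xi-\lambda)(t-1)}\,\nu(d\xi),
\qquad t\ge1,
\]
for a signed measure $\nu$ of total variation at most $C$.
Differentiating proves the claim.

The measure $\mu-m_{\rho,t}$ is non-negative, with mass $S_\rho(t)$. Hence
\begin{equation}\label{renew}
-S_\rho(t)\le\E_\rho[\psi(t-H);\,H\le t]\le\mu(A)\,S_\rho(t).
\end{equation}
On the other hand, \eqref{expand} gives
\begin{equation}\label{conv}
e^{\lambda t}\,\E_\bullet[\psi(t-H);\,H\le t]
=c_\bullet I(t)+\int_{[0,t]}\Psi(t-u)\,e^{\lambda u}\,\theta_\bullet(du).
\end{equation}
Taking $\bullet=\rho$ shows that $|I|\le C$. Comparing $\Psi(t)$ with its
average over $[t,t+\sqrt t]$, and using the claim, we get
$|\Psi(t)|\le Ct^{-1/2}$. So the last integral in \eqref{conv} is
$O(t^{-1/2})$, as we see by splitting it at $u=t/2$. Then \eqref{renew}
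and \eqref{conv} give $I(t)\le\mu(A)+O(t^{-1/2})$.

Finally, $\P_y(X_t\in A)\le m_{y,t}(A)+S(t,y)$ by \eqref{minor}. Therefore
\begin{align*}
\P_y(X_t\in A)-\mu(A)
&\le\E_y[\psi(t-H);\,H\le t]+(1-\mu(A))\,S(t,y)\\
&\le c_ye^{-\lambda t}\mu(A)+(1-\mu(A))\,S(t,y)+O(t^{-1/2}e^{-\lambda t})\\
&=S(t,y)+O(t^{-1/2}e^{-\lambda t}).
\end{align*}
Take the supremum over $A$ and $\mu$. The matching lower bound is
Theorem~\ref{worst}(c).
\end{proof}

\section{Convergence Bounds: Step Envelope}

We now evaluate our bounds for $g=g_b$. Put $a=b/2$, so that $Z$ has drift
$0$ on $[0,1)$ and $-a$ on $[1,\infty)$. Let $k$ and $w$ be related by
$k^2+w^2=a^2$, and define the entire function
\[
\Delta(w)=\cos k-(a-w)\,\frac{\sin k}{k}.
\]
For $0\le k\le a$, let $\alpha(k)=\half\arcsin(k/a)$, so that $k+\alpha(k)$
increases from $0$ to $a+\pi/4$. Let $k_1<k_2<\cdots$ be the finitely
many solutions in $(0,a)$ of $k_j+\alpha(k_j)=(j-\half)\pi$, and let
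$w_j=(a^2-k_j^2)^{1/2}$. There are no such solutions if $b\le\pi/2$. If
$b>\pi/2$, then $k_1$ is the solution in $(\pi/4,\pi/2)$ of $2k=b\sin2k$.

\begin{proposition}\label{step}
Let $g=g_b$ with $b>0$.
\begin{itemize}
\item[(a)] If $b<\pi$, then $y_*=1+\dfrac1{a(1+\tan a)}$. If $b\ge\pi$,
then $y_*\le1$.
\item[(b)] For $y\ge1$ and $t>0$,
\begin{align*}
S(t,y)={}&\sum_j\frac{4w_j\sin k_j}{k_j(1+2w_j)}\,
e^{(a-w_j)(y-1)-k_j^2t/2}\\
&+\frac2\pi\,e^{a(y-1)-a^2t/2}\int_0^\infty
\frac{\xi e^{-\xi^2t/2}}{a^2+\xi^2}\,
\operatorname{Im}\frac{e^{i\xi(y-1)}}{\Delta(-i\xi)}\,d\xi .
\end{align*}
\item[(c)] Fix $y\ge1$ and let $t\to\infty$. If $b>\pi/2$, then (B3) holds,
and $D(t,y)$ and $S(t,y)$ are both asymptotic to the term $j=1$ above.
Otherwise, with $d=\cos a-\sin a$,
\[
S(t,y)\sim\sqrt{\frac2\pi}\;e^{a(y-1)-a^2t/2}\times
\begin{cases}
\Big(\dfrac{y-1}{a^2d}+\dfrac{\sin a}{a^3d^2}\Big)\,t^{-3/2},&b<\pi/2,\\[2ex]
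\dfrac{1}{a\sin a}\;t^{-1/2},&b=\pi/2,
\end{cases}
\]
and $D(t,y)$ is of the same order.
\end{itemize}
\end{proposition}

\begin{proof}
For $p>0$, let $w=\sqrt{a^2+2p}$, so that $k^2=-2p$. The function
$f_p(x)=\E_xe^{-pH}$ is the bounded $C^1$ solution of
$\half f''-\half g_bf'=pf$ with $f(0)=1$. Thus
\begin{equation}\label{lap}
\Delta(w)\,f_p(x)=
\begin{cases}
\cos(k(1-x))-(a-w)\sin(k(1-x))/k,&0\le x\le1,\\
e^{(a-w)(x-1)},&x\ge1.
\end{cases}
\end{equation}
We continue these expressions analytically in $w$. For $w\in[0,a)$ we have
$(a-w)/k=\tan\alpha$, where $\alpha=\alpha(k)$, and so
\begin{equation}\label{trig}
\Delta(w)=\frac{\cos(k+\alpha)}{\cos\alpha},\qquad
f_p'(0)=k\tan(k+\alpha).
\end{equation}
Also $\alpha'(k)=1/(2w)$ for $w>0$.

(a) Lemma~\ref{shape}(c) with $x=0$, and an integration by parts, give
\[
\int_0^\infty e^{-pt}\big(F(t,0)-1\big)\,dt
=\frac1{p\,\rho(f_p)}-\frac1p=-\frac2{\rho(0)f_p'(0)}-\frac1p .
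\]
At $p=-k^2/2$, the right side continues to
\[
-\frac{2\cot(k+\alpha)}{\rho(0)\,k}+\frac2{k^2}.
\]
Since $1/\rho(0)=1+1/(2a)$, this is regular at $p=0$. The Laplace
transform of a non-negative function is singular at its abscissa of
convergence (Widder, 1941, Chapter~II, Theorem~5b). So $-\gamma$ is the
first singularity on the negative axis.

There is no singularity for $0<k<\min(a,\pi/2)$, since there
$0<k+\alpha<\pi$. If $a\ge\pi/2$, it follows that $\sqrt{2\gamma}\ge\pi/2$.
On $[0,1]$ the solution of \eqref{ode} is $\cos(x\sqrt{2\gamma})$, so
$y_*\le1$. If $a<\pi/2$, then $k=a$ is a singularity, because
$\alpha'(k)\to\infty$ as $k\uparrow a$. Hence $\gamma=a^2/2$. Then
$\phi(x)=\cos ax>0$ on $[0,1]$, and
\[
\phi(x)=e^{a(x-1)}\big[\cos a-a(\sin a+\cos a)(x-1)\big],\qquad x\ge1,
\]
which gives the stated zero.

(b) The Laplace transform of $S(\cdot,y)$ is $(1-f_p(y))/p$, which is
regular at $p=0$. We first locate the zeros of $\Delta$ in
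$\operatorname{Re}w\ge0$.

Suppose that $\Delta(w)=0$ and $\operatorname{Re}w>0$. Then the right side
of \eqref{lap} is a function $f\in L^2(\rho)$ with $f(0)=0$, and
integration by parts gives $-p\,\rho(|f|^2)=\half\rho(|f'|^2)$. So $p<0$ and
$w\in(0,a)$. By \eqref{trig}, these zeros are exactly the $w_j$. At such a
zero $\tan\alpha=\cot k_j$, whence
\[
\frac{d\Delta}{dp}=-\frac1{k_j}\,\frac{d\Delta}{dk}
=\frac{1+2w_j}{2w_jk_j\sin k_j}.
\]
If $w=i\xi$ with $\xi$ real and non-zero, then $k$ is real and
$\operatorname{Im}\Delta=\xi\sin k/k$. This vanishes only if $\sin k=0$, in
which case $\Delta=\pm1$. Lastly, $\Delta(0)=\cos a-\sin a$ and
$\Delta'(0)=\sin a/a$, so any zero at $w=0$ is simple.

As $|w|\to\infty$ in $\operatorname{Re}w\ge0$, we have
$\Delta(w)=e^w(1+O(1/|w|))$, so the transform is $O(1/|p|)$. By Jordan's
lemma, the inversion contour may be moved onto the two sides of the cut
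$(-\infty,-a^2/2]$, that is, onto $w=i\xi$. A pole at $w=0$ is cancelled by
the factor in $dp=w\,dw$. The residues at $p=-k_j^2/2$ give the sum, and
combining $\xi$ with $-\xi$ gives the integral.

(c) If $b>\pi/2$, we have just found an eigenvalue $k_1^2/2<a^2/2$, so
(B3) holds. The term $j=1$ dominates in (b), and Theorem~\ref{near}
applies.

If $b\le\pi/2$, the sum in (b) is empty. The imaginary part in the
integral is bounded away from $\xi=0$ by a constant. As $\xi\downarrow0$, it
is asymptotic to
\[
\xi\Big(\frac{y-1}d+\frac{\sin a}{ad^2}\Big)\quad\text{if }b<\pi/2,
\qquad\qquad\frac a{\xi\sin a}\quad\text{if }b=\pi/2 .
\]
Rescaling $\xi$ by $\sqrt t$ and using dominated convergence gives the
asymptotics of $S$. Finally,
$S(t,y)\le D(t,y)\le S(t,\max(y,y_*))$ by Theorem~\ref{worst}.
\end{proof}

By Theorem~\ref{worst}(c), the statements about $D$ in
Proposition~\ref{step} also hold for the supremum over the symmetric
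$C^1$ targets of Roberts and Rosenthal (2016).

\partitle{Numerical Example}
Let $b=y=2$. Then $y_*\approx1.39$, so $D(t,2)=S(t,2)$ for all $t$. We have
$k_1\approx0.9477$, and the leading term of $S(t,2)$ is approximately
$1.319\,e^{-0.449t}$. Numerical evaluation of Proposition~\ref{step}(b)
gives $S(10.8,2)\approx0.0107$ and $S(11,2)\approx0.0098$. So every
diffusion in the class is within $0.01$ of stationarity by time $11$, while
some symmetric ones are not at time $10.8$.

\partitle{Remark}
In the November 2016 version of Roberts and Rosenthal's paper, the
comparison process is given drift $-b$, whereas the assumptions only
guarantee a drift of $-b/2$. Their formulae should thus be read with
$b/2$ in place of $b$. Indeed, Proposition~\ref{step} shows that no
exponential rate above $b^2/8$ holds uniformly over their class.

\section{Proof of Lemma~\ref{shape}}\label{sec-proof}

\partitle{Part (a)}
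The diffusion $Z$ is stochastically monotone, since two copies can be
merged when they meet. By the symmetry and continuity of $h_t$,
\[
F(t,x)=\lim_{\epsilon\downarrow0}\frac{\P_x(Z_t\le\epsilon)}{\rho[0,\epsilon]},
\]
which is therefore non-increasing in $x$. Since $F(t,\cdot)$ has
$\rho$-integral $1$, we have $r(t)<\infty$. The monotonicity also gives
\[
F(t,0)\ge\frac{\P_0(Z_t\le1)}{\rho[0,1]},\qquad
F(t,x)\le\frac{\P_0(x/2\le Z_t\le x)}{\rho[x/2,x]}\quad(x>0).
\]
So $F(t,0)>1$ for small $t$, and $F(0+,x)=0$ for $x>0$.

Let $Q_t$ be the semigroup of $Z$ on $L^2(\rho)$. We have
$\|h_\epsilon(x,\cdot)\|^2_{L^2(\rho)}=h_{2\epsilon}(x,x)<\infty$, and
\[
F(t,x)=\langle h_\epsilon(0,\cdot),\,Q_{t-2\epsilon}h_\epsilon(x,\cdot)\rangle_\rho,
\qquad t>2\epsilon .
\]
By the spectral theorem and ergodicity, $F(\cdot,x)$ is real analytic on
$(0,\infty)$ and tends to $1$ at infinity. Moreover,
\begin{equation}\label{cm}
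F(t,0)-1=\int_{(0,\infty)}e^{-\xi t}\,\nu_0(d\xi)
\end{equation}
for a positive measure $\nu_0$ carried by the spectrum of the negative
generator. This measure is non-zero, since $F(t,0)>1$ for small $t$. Hence
$F(t,0)>1$ for all $t$, and $r(t)>0$.

\partitle{Part (b)}
We first show that, for $x>0$,
\begin{equation}\label{uni}
F(t_2,x)\ge\min\big(F(t_1,x),F(t_3,x)\big),\qquad0<t_1<t_2<t_3 .
\end{equation}
This is a form of the classical principle that one-dimensional
diffusions do not create sign changes. See Evans and Williams (1999) for a
probabilistic treatment of that principle, and Ding et al.\ (2010) for
related unimodality properties of birth and death chains.

Let $f\ge0$ be a continuous tent function centred at $x$, with
$\rho(f)=1$, and let $v(s,z)=\E_zf(Z_s)$. Suppose that
\[
v(t_2,0)<c<\min\big(v(t_1,0),v(t_3,0)\big)
\]
for some $c$. Under $\P_0$, the process $v(t_i-s,Z_s)-c$, for
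$0\le s\le t_i$, is a bounded continuous martingale with non-zero initial
value. By optional stopping at its first zero, there is positive
probability that it never vanishes. Reversing one such path gives a
continuous function $\omega_i:[0,t_i]\to[0,\infty)$ with $\omega_i(t_i)=0$,
such that $v(s,\omega_i(s))-c$ is positive throughout if $i=1,3$, and
negative throughout if $i=2$.

Because of these signs, $\omega_2$ never meets $\omega_1$ or $\omega_3$. Since
$\omega_1(t_1)=0$, we have $\omega_1<\omega_2$ on $[0,t_1]$. Since
$\omega_2(t_2)=0$, we have $\omega_2<\omega_3$ on $[0,t_2]$. Thus
$\omega_1(0)<\omega_2(0)<\omega_3(0)$, with $f>c$ at the two outer points and
$f<c$ at the middle one. This is impossible for a tent function. Hence
$v(t_2,0)\ge\min(v(t_1,0),v(t_3,0))$, and shrinking the tent to $x$ gives
\eqref{uni}.

Now let $x\ge r(t)$, so that $x>0$ and $F(t,x)\le1$. Suppose that
$F(t_1,x)>F(t_2,x)$ for some $t_1<t_2\le t$. By \eqref{uni},
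$F(t_3,x)\le F(t_2,x)<F(t_1,x)$ for every $t_3>t_2$. Applying this again
with $t_3$ in place of $t_2$, we see that $F(\cdot,x)$ is non-increasing on
$[t_2,\infty)$. Its limit is $1$ and $F(t,x)\le1$, so it equals $1$ on
$[t,\infty)$. By analyticity it equals $1$ everywhere, which contradicts
$F(0+,x)=0$.

So $F(\cdot,x)$ is non-decreasing on $(0,t]$. Taking $x=r(t)$ gives
$F(s,r(t))\le1$ for $s\le t$, that is, $r(s)\le r(t)$.

\partitle{Part (c)}
The event $\{H\le u\}$ is invariant under time reversal on $[0,u]$. So for
bounded measurable $f\ge0$, reversibility and the strong Markov property
give
\begin{align*}
\int f(x)\,\P_x(H\le u)\,\rho(x)\,dx&=\E_\rho[f(Z_u);\,H\le u]\\
&=\int f(x)\,\E_\rho[F(u-H,x);\,H<u]\,\rho(x)\,dx .
\end{align*}
This proves the identity for almost every $x$. Its left side is
continuous in $x$ and its right side is monotone, so it holds for all
$x>0$. It extends to $x=0$ by monotone convergence.

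\partitle{Part (d)}
By \eqref{cm}, the limit $\gamma$ exists and equals the bottom of the
support of $\nu_0$. In particular, it is at least the spectral gap.

For $y>0$, let $\Lambda(y)=-\lim_{s\to\infty}s^{-1}\log\P_0(\tau_y>s)$. This
is the lowest eigenvalue of the regular Sturm--Liouville problem
\[
\half\phi''-\half g\phi'=-\Lambda\phi\quad\text{on }[0,y],\qquad
\phi'(0)=\phi(y)=0 .
\]
It is positive and continuous in $y$, and its eigenfunction has no zero in
$[0,y)$. For $y>1$, the test function $\min(1,y-x)$ gives
$\Lambda(y)\le\rho[y-1,y]/(2\rho[0,y-1])$, so $\Lambda(y)\to0$ as
$y\to\infty$.

Put $R=F-1$. Then $R(t+s,z)=\E_zR(t,Z_s)$, so the strong Markov property
gives
\begin{equation}\label{split}
R(t+s,0)=\E_0[R(t,Z_s);\,\tau_y>s]+\E_0[R(t+s-\tau_y,y);\,\tau_y\le s].
\end{equation}

If $0<y<y_*$, choose $t$ with $y<r(t)$. Since $r$ is non-decreasing, the
second term in \eqref{split} is non-negative. The first is at least
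$R(t,y)\,\P_0(\tau_y>s)$, and $R(t,y)>0$. Letting $s\to\infty$ gives
$\gamma\le\Lambda(y)$.

If instead $y_*\le y<\infty$, then the second term is non-positive, and the
first is at most $R(t,0)\,\P_0(\tau_y>s)$. This gives $\gamma\ge\Lambda(y)$.

Hence $\gamma=0$ if $y_*=\infty$. If $y_*<\infty$, then
$\gamma=\Lambda(y_*)>0$ by continuity. In that case the solution of
\eqref{ode} is the principal eigenfunction on $[0,y_*]$, so its first zero
is $y_*$. \qed

\partitle{Remark}
We have not found the exact value of $D(t,y)$ for $|y|<r(t)$. There,
Theorem~\ref{worst}(b) bounds it on both sides, and Theorem~\ref{near}
gives its leading term when (B3) holds and $y\ne0$.

\section*{References}
\frenchspacing
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

D. Ba\~nos and P. Kr\"uhner (2014), Optimal bounds for the densities of
solutions of SDEs with measurable and path dependent drift coefficients.
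arXiv:1408.2386.

A.N. Borodin and P. Salminen (2002), Handbook of Brownian Motion: Facts
and Formulae, 2nd ed. Birkh\"auser, Basel.

M. Brown (1990), Consequences of monotonicity for Markov transition
functions. Technical Report MB89-03, City College, CUNY.

M. Brown (1999), Interlacing eigenvalues in time reversible Markov
chains. Math. Oper. Res. {\bf 24}, 847--864.

J. Ding, E. Lubetzky and Y. Peres (2010), Total variation cutoff in
birth-and-death chains. Prob. Theory Rel. Fields {\bf 146}, 61--85.

A. Eberle (2016), Reflection couplings and contraction rates for
diffusions. Prob. Theory Rel. Fields {\bf 166}, 851--886.

S.N. Evans and R.J. Williams (1999), Transition operators of diffusions
reduce zero-crossing. Trans. Amer. Math. Soc. {\bf 351}, 1377--1389.

J.A. Fill and V. Lyzinski (2014), Hitting times and interlacing
eigenvalues: a stochastic approach using intertwinings. J. Theor. Prob.
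{\bf 27}, 954--981.

J. Gaudio, S. Amin and P. Jaillet (2018), Exponential convergence rates
for stochastically ordered Markov processes with random initial
conditions. arXiv:1810.07732.

K. It\^o and H.P. McKean (1965), Diffusion Processes and their Sample
Paths. Springer, Berlin.

R.B. Lund, S.P. Meyn and R.L. Tweedie (1996), Computable exponential
convergence rates for stochastically ordered Markov processes. Ann. Appl.
Prob. {\bf 6}, 218--237.

G.O. Roberts and J.S. Rosenthal (2016), Hitting time and convergence rate
bounds for symmetric Langevin diffusions. arXiv:1611.03141. Later
published in Methodol. Comput. Appl. Prob.

G.O. Roberts and R.L. Tweedie (2000), Rates of convergence of
stochastically monotone and continuous time Markov models. J. Appl. Prob.
{\bf 37}, 359--373.

A. Sarantsev (2016), Explicit rates of exponential convergence for
reflected jump-diffusions on the half-line. arXiv:1509.01783.

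H. Thorisson (2000), Coupling, Stationarity, and Regeneration. Springer,
New York.

D.V. Widder (1941), The Laplace Transform. Princeton University Press.

\end{document}
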